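# Deep networks in the dense limit: exact free energy and learning from the output side

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of all weights of a deep network of width $N$ and connectivity $c$ from $M=\alpha c$ patterns, in the dense limit where $N\to\infty$ and then $c\to\infty$. The problem is a stack of matrix factorizations of diverging rank. For every depth, and for general priors and centered activations, we prove a variational formula for the free energy with two scalar order parameters per layer. We also determine the overlaps of the weights and the optimal generalization error. For $L$ layers of sign units, either all layers are learned or only the last $O(\ln\alpha)$ are. This rules out the predicted phase with a learned region at each end. With Gaussian weights and large $L$, all weights are recovered at a sharp threshold of order $L\ln L$, but prediction stays at chance level until $\ln\alpha$ is of order $2^L$.

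## 1 Introduction

We study an inference problem on $L+1$ layers, each with of order $N$ units. Unit $i$ of layer $l$ carries a vector $X_i^l\in\mathbb R^M$, which lists its responses to $M$ patterns:

$$
X^l_{i\mu}=\phi_l(Z^l_{i\mu}),\qquad Z^l_{i\mu}=\frac1{\sqrt c}\sum_{k=1}^c W^l_{ik}\,X^{l-1}_{j(l,i,k)\,\mu}. \tag{1}
$$

The parents $j(l,i,k)$ are independent and uniform in layer $l-1$. A student knows this wiring and observes the last layer, with or without the first. All weights are unknown. We take $M=\lfloor\alpha c\rfloor$, so that labels and weights are comparable in number, and let $N\to\infty$ and then $c\to\infty$.

This is the *dense limit*. Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino [1] used it to solve matrix and tensor factorization at diverging rank by the replica method. Their factors have independent entries. In (1), one factor at each layer is itself produced by an unknown network. Yoshino [2,3] proposed this model, with sign units, as a solvable theory of deep learning. He predicted learned regions next to the input and the output, separated by an unlearned center, and an ability to generalize that survives at infinite depth.

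We solve the model rigorously. Theorem 1 gives the free energy at any depth. Theorem 2 gives the overlaps and the generalization error. Theorem 3 derives the phase diagram of the sign network, which differs from the predicted one.

The proof adds units one at a time. Its main step shows that a new unit sees the whole network below it through a single overlap. Thus the Gaussian ansatz, which [1] supports by a cumulant expansion, holds at every depth.

Sec. 2 states the results, and secs. 3, 4 and 5 prove the three theorems in order. Sec. 6 lists what remains open. The appendices contain the general tools.

## 2 Formulation and Related Work

### 2.1 Model and quantities of interest

Layer $l$ has $N_l=\lfloor n_lN\rfloor$ units, with $n_l>0$ fixed. The inputs are $X^0=\phi_0(Z^0)$, where $Z^0$ has independent standard normal entries. We make two assumptions.

1. The weights are i.i.d., with mean zero, variance one and all moments finite.
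2. Each $\phi_l$ is almost everywhere continuous and polynomially bounded. For standard normal $Z$, $\mathbb E\phi_l(Z)=0$ and $\mathbb E\phi_l(Z)^2=1$.

The letter $\xi$ always denotes independent standard Gaussian noise. The labels are $Y=\sqrt s\,X^L+\xi$ with $s>0$. If $\phi_L$ takes finitely many values we also allow $Y=X^L$, written $s=\infty$.

In the *supervised* case the student sees $Z^0$, of which only $X^0$ matters. In the *unsupervised* case the inputs are hidden. Let $\mathcal G$ denote the wiring, together with the inputs when they are seen. Let $\sigma$ be the vector of all weights and activations.

Brackets $\langle\cdot\rangle$ denote posterior averages. *Replicas* are independent posterior samples. We often use the Nishimori identity: a replica and the data have the same joint law as the teacher and the data.

Write $F_W$ for the map from a pattern $z\in\mathbb R^{N_0}$ to the last layer. In the supervised case the optimal generalization error is

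$$
\mathcal E_{N,c}=\min_{\hat F}\frac1{N_L}\,\mathbb E\,|F_W(z)-\hat F(z)|^2, \tag{2}
$$

where $z$ is a fresh pattern and $\hat F$ depends on $(\mathcal G,Y)$. The value $1$ is chance level.

The notation $a_{N,c}\to a$ means $\lim_{c\to\infty}\limsup_{N\to\infty}|a_{N,c}-a|=0$. Constants $C$ do not depend on $N$ or $c$, and estimates are asserted for $N$ large given $c$. The symbols $C_c$ and $o_N(1)$ refer to fixed $c$.

### 2.2 Symmetries

The law of the problem is invariant under permutations of the patterns, and of the units within a layer. For odd activations and symmetric priors, one can also flip all weights entering and leaving a hidden unit. To define overlaps we break this gauge symmetry by a *field* $\tau\in[0,\infty)^L$: the student also observes $\tilde W^l=\sqrt{\tau_l}\,W^l+\xi$. The free energy is the mutual information

$$
f_{N,c}(\tau)=\frac1{NM}\,I(\sigma;Y,\tilde W\mid\mathcal G). \tag{3}
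$$

The original problem has $\tau=0$. No field is present in (2).

### 2.3 Main results

Let $X=\phi_l(\sqrt r\,V+\sqrt{1-r}\,V')$ with $V,V'$ independent standard normal. Set

$$
J_l(r;h)=I(X;\sqrt h\,X+\xi\mid V),\qquad J_l(r;\infty)=H(X\mid V),\qquad \kappa_l(r)=\mathbb E\big[\mathbb E[X\mid V]^2\big].
$$

The costs of an activation overlap $q$ and of a weight overlap $Q$ are

$$
\Lambda_l(q\mid r)=\sup_{h\ge0}\Big[J_l(r;h)-\frac h2(1-q)\Big],\qquad
\Gamma(Q)=\sup_{h\ge0}\Big[I(W;\sqrt h\,W+\xi)-\frac h2(1-Q)\Big].
$$

For $q=(q_0,\dots,q_{L-1})$ and $Q=(Q_1,\dots,Q_L)$ in $[0,1]^L$, put $r_l=Q_lq_{l-1}$. Put $r_0=1$ in the supervised case and $r_0=0$ otherwise. The potential is the lower semicontinuous function

$$
\Phi_\tau(q,Q)=n_LJ_L(r_L;s)+\sum_{l=0}^{L-1}n_l\Lambda_l(q_l\mid r_l)+\frac1\alpha\sum_{l=1}^Ln_l\Big[\Gamma(Q_l)+\frac{\tau_l}2(1-Q_l)\Big]. \tag{4}
$$

**Theorem 1.** *For every $\tau$, $f_{N,c}(\tau)\to f(\tau):=\min_{q,Q}\Phi_\tau(q,Q)$.*

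Call $Q$ *optimal* if it is part of a minimizer. Define

$$
g_0=1,\qquad g_l(Q)=\kappa_l\big(Q_l\,g_{l-1}(Q)\big). \tag{5}
$$

**Theorem 2.**

(a) *The potential $\Phi_0$ has a coordinatewise largest optimal vector $Q^*$. It is nondecreasing in $\alpha$. For all but countably many $\alpha$ it is the only optimal vector.*

(b) *For almost every $\tau$, $\Phi_\tau$ has a unique optimal vector $Q(\tau)$, and two replicas satisfy $c^{-1}W_i^{l,1}\cdot W_i^{l,2}\to Q_l(\tau)$ in $L^1$ at each unit. As $\tau\to0$ through these values, $Q(\tau)\to Q^*$.*

(c) *In the supervised case, $\mathcal E_{N,c}\to1-g_L(Q^*)$ whenever $Q^*$ is the only optimal vector.*

The *sign network* is the supervised model with $n_l=1$, $\phi_l=\mathrm{sgn}$ and $s=\infty$. With Gaussian weights it is equivalent to the spherical model of [3], since only the direction of a weight vector matters. Put $\gamma_L=\ln L$ for Gaussian weights and $\gamma_L=\ln2$ for Ising weights. Limits in $L$ are taken after the dense limit.

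**Theorem 3.** *There are constants $C$ and $H_\infty\in(0,\ln2)$ such that the following hold for the sign network with $\alpha\ge2$.*

(a) *Either $Q_l^*>0$ for all $l$, or $Q_l^*=0$ for all $l\le\max(1,L-C\ln\alpha)$. In the second case $g_L(Q^*)=0$.*

(b) *Let $\alpha=aL\gamma_L$ with $a>0$ fixed and $L\to\infty$. Then $f(0)\to\min(H_\infty,1/a)$.*

- *If $a<1/H_\infty$, then for large $L$ the second case of (a) holds, with $Q_L^*>0$.*
- *If $a>1/H_\infty$, then $\min_lQ_l^*\to1$. For Ising weights and large $L$, every $Q_l^*$ equals $1$.*

(c) *For Gaussian weights and $L\to\infty$, $g_L(Q^*)\to0$ if $2^{-L}\ln\alpha\to0$, and $g_L(Q^*)\to1$ if $2^{-L}\ln\alpha\to\infty$.*

### 2.4 Related work

#### 2.4.1 The dense limit

The closest earlier work is the replica theory of [2,3]. Its functional couples layers through $q_{l-1}Q_lq_l$ and differs from (4). Theorem 3 is consistent with its logarithmic boundary region at the output, and excludes the one at the input.

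The theory in [3] measures generalization by a ratio of Gardner volumes. That ratio is the joint probability of all outputs for a new pattern. Since $H_\infty<\ln2$, the outputs can be jointly compressible while no single output can be predicted from the input.

#### 2.4.2 Factorization and multilayer inference

Scalar replica formulas were proposed for fully connected matrix factorization in [4], with a multilayer message-passing analogue in [6]. In the fully connected case they are not exact in general [5].

The supervised case $L=1$ of (4) is the formula for generalized linear models proved in [7]. Multilayer models with *known* weights were solved in [8,9]. Deep networks with unknown weights and far fewer labels than weights reduce to linear models [10,11]. The regime with comparable numbers of labels and weights is studied in [12] by the replica method, for fully connected networks with one output.

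Ref. [13] learns a different family of sparse random deep networks layer by layer. The difficulty of learning deep random sign networks is studied in [14]. Recursions like (5) are familiar from signal propagation [15].

#### 2.4.3 Methods

The interpolation follows Barbier and Macris [16] and its Hamilton–Jacobi form [17,9]. Lemma 4 builds on the pinning method [18] and is a version of the multi-overlap concentration of [19]. We also use Lindeberg's replacement method, as in [20], and an information bound on overfitting [21].

## 3 Free Energy

We first prove Theorem 1 for a regular class of networks. Secs. 3.2 and 3.3 establish two properties of the posterior. Secs. 3.4–3.6 use them to add a layer. Sec. 3.7 removes the regularity assumption.

### 3.1 Regular networks

A network is *regular* if its weights and inputs take finitely many values and, for $l\ge1$, each $X^l_{i\mu}$ is drawn independently from a kernel $P_l(\cdot\mid Z^l_{i\mu})$ on a finite set. We require $P_l(x\mid z)\ge\epsilon_0>0$, three bounded derivatives in $z$, and mean zero and variance one for Gaussian $z$. The functions in sec. 2.3 are defined using these kernels.

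For fixed $c$, the ancestors of a given unit form a $c$-ary tree except with probability at most $C_c/N$. In any of our networks all moments of $X^l_{i\mu}$ are bounded, by the Marcinkiewicz–Zygmund inequality applied layer by layer. We therefore ignore the exceptional event in computations about one unit.

Given the wiring and weights, the entries of a row $X_j^l$ are i.i.d. Let $\rho_j$ be their law, with mean $m_j$ and second moment $v_j$.

**Lemma 1.** *In a regular network, $\mathbb E[m_j^2+(v_j-1)^2]\le C/c$.*

*Proof.* We use induction on the layer. Given the weights, $Z_{j\mu}$ is a sum of independent bounded terms, with mean $b=c^{-1/2}\sum_kW_km_k$ and variance $\varsigma^2=c^{-1}\sum_kW_k^2(v_k-m_k^2)$. The $W_k$ are centered and independent of the $(m_k,v_k)$. Hence $\mathbb E[b^2+(\varsigma^2-1)^2]\le C/c$.

For a function $\psi$ with three bounded derivatives, Lindeberg's replacement shows that the conditional mean of $\psi(Z_{j\mu})$ is within $C(c^{-1/2}+|b|+|\varsigma-1|)$ of its standard Gaussian mean. Apply this to the first two moments of the kernel. ∎

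The density of a label given its preactivation is $p(y\mid z)=\sum_xP_L(x\mid z)\varphi(y-\sqrt s\,x)$, where $\varphi$ is the Gaussian density. It satisfies

$$
|\partial_z^kp|\le Cp\quad(k\le3),\qquad p(y\mid z)\le p(y\mid z')/\epsilon_0. \tag{6}
$$

The function $J_L(r;s)$ is nonincreasing and concave in $r$. To see this, take a Brownian motion $B$ and the martingales $p_r=\mathbb E[p(y\mid B_1)\mid B_r]$ and $p_r'=\mathbb E[\partial_zp(y\mid B_1)\mid B_r]$. Itô's formula gives

$$
\partial_rJ_L=-\tfrac12\,\mathbb E\int (p_r')^2/p_r\,dy .
$$

The expectation is nondecreasing in $r$, because $(a,b)\mapsto b^2/a$ is convex.

In the variable $h$, $J_l$ is concave with slopes in $[0,1/2]$. Legendre duality gives

$$
J_l(r;h)=\min_{q\in[0,1]}\Big[\Lambda_l(q\mid r)+\frac h2(1-q)\Big]. \tag{7}
$$

The same relation holds between $I(W;\sqrt h\,W+\xi)$ and $\Gamma$.

### 3.2 Self-averaging of the overlaps

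We need the overlap to be the same at almost every unit. The idea is to let an observer choose, after seeing the data, which units to measure further.

Let $X$ be a random $n\times d$ array and $D$ some data. For $\delta>0$ let $\Delta=\sqrt\delta\,X+\xi$ be a new observation, and let $\Delta_S$ be its rows in $S$. Define

$$
\jmath_S=\ln\frac{p(\Delta_S\mid X)}{p(\Delta_S\mid D)},\qquad \omega=\frac1{nd}\,\mathbb E\max_{S\subset\{1,\dots,n\}}|\jmath_S-\mathbb E\jmath_S| .
$$

**Lemma 2.** *Consider a sequence of such problems with $d\to\infty$ and $|X_j|^2/d\to1$ in $L^1$. Assume the following.*

- *The minimum mean square error (MMSE) of the row $X_j$, given $D$ or given $(D,\Delta)$, does not depend on $j$.*
- *The data include $\sqrt h\,X+\xi$ with $h>0$. As a function of this signal-to-noise ratio, the mutual information divided by $nd$ has a limit with derivative $(1-q)/2$ at $h$.*
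- *For every $\delta>0$, $\omega\to0$.*

*Then two replicas satisfy $x_j^1\cdot x_j^2/d\to q$ in $L^1$, for $j$ uniform.*

*Proof.* Let $e$ and $e'$ be the MMSE per entry given $D$ and given $(D,\Delta)$. By fact (F1) of Appendix A and concavity, $e\to1-q$, and $\limsup(e-e')$ tends to zero with $\delta$.

Put $\Sigma_j=\mathrm{Cov}(X_j\mid D)$ and $t_j=\mathrm{tr}\,\Sigma_j/d$. For every $S$, (F1) gives

$$
\mathbb E\jmath_S\ge\frac{\delta d}2|S|e',\qquad \mathbb E[\jmath_S\mid D]\le\frac{\delta d}2\sum_{j\in S}t_j .
$$

The choice $S=\{j:t_j<e'\}$ depends only on $D$, and it yields $\mathbb E(e'-t_j)_+\le2\omega/\delta$. Since $\mathbb Et_j=e$,

$$
\mathbb E|t_j-e|\le2(e-e')+4\omega/\delta .
$$

Hence $|\langle x_j\rangle|^2/d=\langle|x_j|^2\rangle/d-t_j\to q$ in $L^1$.

It remains to bound the thermal fluctuations. The best linear use of $\Delta_j$ lowers the error of row $j$ by $\mathrm{tr}[\delta\Sigma_j^2(1+\delta\Sigma_j)^{-1}]\ge\|\Sigma_j\|-1/\delta$. Thus $\mathbb E\|\Sigma_j\|/d\le e-e'+1/(\delta d)$, so $\mathbb E\|\Sigma_j\|=o(d)$. Finally,

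$$
\mathrm{Var}(x_j^1\cdot x_j^2\mid D)=\mathrm{tr}\,\Sigma_j^2+2\langle x_j\rangle^\top\Sigma_j\langle x_j\rangle\le2\|\Sigma_j\|\langle|x_j|^2\rangle,
$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

Adding a discrete variable $V$ to the data, independent of the new noise, changes $\omega$ by at most

$$
2\,\big[H(V\mid D)+n+1\big]/(nd). \tag{8}
$$

Indeed, $\jmath_S$ changes by $-\ln R_S$, where $R_S=P(V\mid D,\Delta_S)/P(V\mid D)$. We have $\ln R_S\le-\ln P(V\mid D)$ and $\mathbb ER_S^{-1}\le1$. So $\mathbb E\max_S|\ln R_S|\le H(V\mid D)+\ln(1+2^n)$.

All Gaussian observations below have the form $T\sigma+\xi$. Here $T$ lists coordinates of $\sigma$, each at most twice, with bounded multipliers that may be zero. We call $T$ an *observation map*. Its information density is

$$
\imath_T=\ln\varphi(\xi)-\ln p_T(T\sigma+\xi\mid\mathcal G),
$$

where $p_T$ is the conditional density of the observation.

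**Lemma 3.** *In a regular network, any family of at most $e^{CN}$ observation maps satisfies $\mathbb E\max_T|\imath_T-\mathbb E\imath_T|=o(NM)$.*

The proof is in Appendix B. Each $\jmath_S$ is a difference of two information densities. Therefore $\omega\to0$ for each of the arrays $X^l$ and $W^l$.

### 3.3 Symmetry among the patterns

Let $\mathcal S(t,h)$ be a regular network with $\lfloor tN\rfloor$ units in its last layer and the additional observation $\sqrt h\,X^{L-1}+\xi$. Write $X=X^{L-1}$. In this subsection $c$ is fixed, so the rows of $X$ lie in a finite set $\mathcal A$ of words of length $M$.

A *probe* consists of a uniform location $j$ and a value. The value is $X_j$ with probability $1/2$ and is uniform in $\mathcal A$ otherwise. For $n$ replicas, let $\pi^n$ be the empirical law of $(x_j^1,\dots,x_j^n)$ over $j$.

**Lemma 4.** *One can add a deterministic number $o(N)$ of probes to the data so that $\mathbb E|\pi^n-\mathbb E\pi^n|=o_N(1)$ for every $n$.*

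The law $\mathbb E\pi^n$ is invariant under permutations of the patterns. So this symmetry is not spontaneously broken.

*Proof.* Let $K=\lceil N^{2/3}\rceil$. Let $H_b$ be the entropy of a probe's value given its location, the data and $b$ other probes. It is nonincreasing and lies in $[0,\ln|\mathcal A|]$. Hence some $b=O(N^{5/6})$ has $\varepsilon_N:=H_b-H_{b+K}=o_N(1)$. Let $D$ be the data with $b$ probes, and let $\nu_j$ be the conditional law of the value of a new probe at $j$.

*Thermal fluctuations.* Two new probes have conditional mutual information at most $\varepsilon_N$. By Pinsker's inequality, their joint law is close on average to the product of its marginals. The corresponding difference for the two rows is exactly four times as large. Hence $\pi^n-\langle\pi^n\rangle\to0$ in $L^1$. The entries of $\langle\pi^n\rangle$ are averages over $j$ of polynomials in $\nu_j$, so it suffices to prove that such averages concentrate.

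*Quenched fluctuations.* Fix $\psi:\mathcal A\to[1/4,3/4]$. Take $K$ new probes and replace each value $v$ by a bit with mean $\psi(v)$. Let $F$ be minus the log-probability of these bits given $D$ and the locations. Let $\eta$ be the average over $j$ of $H_2(\nu_j(\psi))$, where $H_2$ is the binary entropy. Subadditivity, the chain rule and data processing give

$$
\mathbb E[F\mid D]\le K\eta,\qquad \mathbb EF\ge K(\mathbb E\eta-\varepsilon_N). \tag{9}
$$

We claim that $\mathrm{Var}\,F\le C_cN$. The variable $F$ is a difference of two expressions of the form

$$
\ln\sum_{\sigma'}P(\sigma'\mid\mathcal G)\,e^{y\cdot T\sigma'-|T\sigma'|^2/2}\prod(\text{likelihoods of probes and bits}),\qquad y=T\sigma+\xi .
$$

Group the randomness into independent packets, one per unit and one per probe. Resampling a probe changes each summand by a bounded factor. Resampling a unit changes the teacher only at that unit and its descendants. All kernels and probe likelihoods are bounded below. So the logarithm of each summand changes by at most $C_c$ times the sum, over these units, of one plus the number of probes there plus the norms of the old and new noise there. This sum has bounded second moment, and the Efron–Stein inequality proves the claim.

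Now (9) gives $\mathbb E(\mathbb E\eta-\eta)_+\le\varepsilon_N+C_c\sqrt N/K$. Thus $\eta$ concentrates.

The continuous functions of $\nu$ whose averages concentrate form a closed linear space. It contains $H_2(\frac13+\epsilon\,\nu(u))$ for every $u:\mathcal A\to\mathbb R$ and all small $\epsilon$. No derivative of $H_2$ vanishes at $1/3$. Differentiating in $\epsilon$ therefore shows that the space contains every power $\nu(u)^k$. These powers span the polynomials. ∎

### 3.4 Adding one unit

A *reference unit* with parameter $q$ is a last-layer unit with $c$ private input vectors. Their entries are independent signs, each revealed to the student with probability $q$.

**Lemma 5.** *Consider $\mathcal S(t,h)$ with the probes of Lemma 4. Suppose that $x_j^1\cdot x_j^2/M\to q$ in $L^1$. Then the mutual information added by a new last-layer unit differs by $o(c)$ from that of a reference unit.*

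*Proof.* A unit has $c$ slots. Each slot has a weight $w$, an input $U\in\mathbb R^M$ and a revealed part $a$. The revealed part consists of the field observation of $w$ and either the index of the parent (a real slot) or the revealed entries of $U$ (a reference slot).

Let $Y\in\mathbb R^M$ be the labels of the new unit. Up to terms common to both kinds of unit, the added information is the differential entropy of $Y$ given $D$ and all revealed parts. We replace the slots one at a time. It suffices to show that each replacement changes this entropy by $o(1)$, uniformly in the slot.

Fix a slot. Let $D'$ consist of $D$ and the revealed parts of the other slots, and let $Z$ be the contribution of those slots to the preactivation. Under $P_0$, draw $Y$ from $Z$ alone. The true law has density

$$
\mathcal L=\prod_\mu\frac{p(Y_\mu\mid Z_\mu+wU_\mu/\sqrt c)}{p(Y_\mu\mid Z_\mu)}
$$

with respect to $P_0$. Given $(Z,w,U)$ the factors are independent, have mean one and equal $1+O(c^{-1/2})$. Hence $\mathbb E_0\mathcal L^4\le C$.

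Put $\bar{\mathcal L}=\mathbb E_0[\mathcal L\mid D',Y,a]$ and $\ell=-\ln p_0(Y\mid D')$. The conditional density of $Y$ is $\bar{\mathcal L}e^{-\ell}$, so the entropy in question is

$$
\mathbb E_0[\mathcal L\ell]-\mathbb E_0[\bar{\mathcal L}\ln\bar{\mathcal L}]. \tag{10}
$$

We compare each term for the two kinds of slot.

*First term.* Since $\ell$ does not involve the slot, we may average $\mathcal L$ over it. By Lemma 4 with $n=1$, at a cost $o_N(1)$ we may take $U$ independent of the rest, with law $\mathbb E\rho_j^{\otimes M}$. A reference slot has the same form with $m=0$ and $v=1$. The averaged density is $\mathbb E_{w,\rho}\prod_\mu(1+\epsilon_\mu)$, where by (6)

$$
\epsilon_\mu=\frac{wm}{\sqrt c}\frac{\partial_zp}{p}(Y_\mu\mid Z_\mu)+\frac{w^2v}{2c}\frac{\partial_z^2p}{p}(Y_\mu\mid Z_\mu)+O(c^{-3/2}).
$$

Given $(\sigma,Z,D',w,\rho)$, the $\epsilon_\mu$ are independent and centered. By orthogonality, the terms of degree at least two in the product have total $L^2$ norm at most $CM\max_\mu\|\epsilon_\mu\|_\infty^2\le C(m^2+1/c)$. Now average over $(w,\rho)$, using $\mathbb Ew=0$ and Lemma 1. For both kinds of slot the result is

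$$
1+\frac1{2c}\sum_\mu\frac{\partial_z^2p}{p}(Y_\mu\mid Z_\mu)+R,
$$

where $R$ is conditionally centered with conditional $L^2$ norm $O(1/c)$.

The function $\ell-|Y|^2/2$ has bounded partial derivatives in $Y$. By the Efron–Stein inequality, $\ell$ has conditional variance $O(M)$. So the first terms of (10) differ by $O(\sqrt M/c)+o_N(1)$.

*Second term.* The fourth moment bound lets us truncate $\mathcal L$ at a large constant with an arbitrarily small error. We can then approximate $x\ln x$ by a polynomial. Moments of a conditional expectation are expectations of products over replicas. It therefore suffices to compare the laws of $(\ln\mathcal L^1,\dots,\ln\mathcal L^n)$, for replicas drawn from $P_0$ given $(D',Y,a)$.

By (6), the law of $\sigma$ given $(D',Y)$ has density at most $\epsilon_0^{-M}$ with respect to its law given $D$. So Lemma 4 applies to these replicas too. Under $P_0$ the parent is uniform and independent of everything else. Up to $o_N(1)$ in total variation, the inputs $(U^1,\dots,U^n)$ are therefore independent of the remaining variables and have law $\mathbb E\pi^n$. This law is exchangeable in $\mu$, and in probability

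$$
\frac1M\sum_\mu U_\mu^b\to0,\qquad \frac{U^b\cdot U^{b'}}M\to q+(1-q)\delta_{bb'} . \tag{11}
$$

A reference slot has all these properties as well.

Let $u_\mu^b$ and $\dot u_\mu^b$ be the first and second $z$-derivatives of $\ln p(Y_\mu\mid z)$ at $Z_\mu^b$. Taylor's formula and Lemma 1 give

$$
\ln\mathcal L^b=\frac{w^b}{\sqrt c}\,u^b\cdot U^b+\frac{(w^b)^2}{2c}\sum_\mu\dot u_\mu^b+o(1)
$$

in probability. By the Nishimori identity, $M^{-1/2}\sum_\mu u_\mu^b$ is bounded in $L^2$.

Apply a common uniform permutation to the coordinates of the $U^b$, which does not change their law. Then use the combinatorial central limit theorem (F3) for linear combinations of the variables $c^{-1/2}u^b\cdot U^b$. By (11) their permutation means tend to zero. Conditionally on the $u^b$, they are asymptotically Gaussian with covariance

$$
c^{-1}\,u^b\cdot u^{b'}\,[q+(1-q)\delta_{bb'}].
$$

This is the same for both kinds of slot. None of the estimates depends on which slot is replaced. ∎

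### 3.5 The reference unit

We use the following scheme twice. Let $\Psi_{N,c}(t,h)$ be a normalized mutual information, where $t$ counts exchangeable observations and $h$ is a signal-to-noise ratio. Interpolate linearly in $t$. These functions are uniformly Lipschitz. They are concave in $h$ by (F1), and concave in $t$ because conditioning reduces entropy.

Along subsequences, first in $N$ and then in $c$, they converge locally uniformly to a function $\Psi$. Wherever $\Psi$ is differentiable, concavity forces the finite-size derivatives and increments to converge to its derivatives. We show that every such limit satisfies the equation in Lemma 9 of Appendix A, which determines it.

**Lemma 6.** *The mutual information of a reference unit, divided by $M$, tends to*

$$
\Theta(q)=\min_Q\Big\{J_L(qQ;s)+\frac1\alpha\Big[\Gamma(Q)+\frac{\tau_L}2(1-Q)\Big]\Big\}.
$$

*Proof.* Give the unit $\lfloor tc\rfloor$ patterns and the field $\tau_L+h$, and divide its information by $c$. At an interior point where the limit is differentiable, define $Q$ by $\partial_h\Psi=(1-Q)/2$.

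The information density has fluctuations $o(c)$, as follows. The noise is handled by Step 1 of Appendix B. Given the weights, changing one pattern changes the noise average by $O(1)$, because the kernel is bounded below. Changing a fraction $\delta$ of the weights moves each preactivation by $O(\sqrt\delta)$ in $L^2$. It therefore moves the average over noise and patterns by $O(c\sqrt\delta)$, and Lemma 8 applies.

Lemma 2, for a single row, now gives $W^1\cdot W^2/c\to Q$. By the central limit theorem, the preactivations of $n$ replicas on a new pattern converge to standard Gaussians with correlation $qQ$. So for each $y$, all moments of the bounded predictive density of the new label converge to those of $\mathbb E_{V'}\,p(y\mid\sqrt{qQ}\,V+\sqrt{1-qQ}\,V')$. Dominated convergence in $y$ gives $\partial_t\Psi=J_L(qQ;s)$.

The initial condition $\Psi(0,h)$ is given by the analogue of (7) for $\Gamma$. Lemma 9 at $t=\alpha$ completes the proof. ∎

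The function $\Theta$ is continuous and nonincreasing. It is concave because it is a minimum of concave functions.

### 3.6 Adding one layer

We prove Theorem 1 for regular networks and all $s\in[0,\infty)$ by induction on $L$. For $L=0$ it reads $f=n_0J_0(r_0;s)$, which is immediate.

Let $\Psi$ be a subsequential limit of the information of $\mathcal S(t,h)$ divided by $NM$. The system $\mathcal S(0,h)$ has depth $L-1$. The induction hypothesis and (7) give

$$
\Psi(0,h)=\min_q\Big[R(q)+\frac{n_{L-1}}2h(1-q)\Big].
$$

Here $R(q)$ is the minimum of the terms of (4) that belong to layers below $L$, subject to $q_{L-1}=q$.

Fix an interior point of differentiability and define $q$ by $\partial_h\Psi=n_{L-1}(1-q)/2$. Condition on the probes of Lemma 4. Their values have entropy $o(N)$ at fixed $c$, so they change neither the limit $\Psi$ nor the concavity properties. Lemma 3 and (8) give $\omega\to0$. By Lemmas 1 and 2, $x_j^1\cdot x_j^2/M\to q$. Lemmas 5 and 6 then give $\partial_t\Psi=\Theta(q)$.

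By Lemma 9,

$$
\Psi(n_L,0)=\min_q[R(q)+n_L\Theta(q)]=\min\Phi_\tau .
$$

### 3.7 General priors and activations

Let $s<\infty$. Quantize the weights and inputs. For $l\ge1$, approximate $\phi_l$ in Gaussian $L^2$ by a step function $\psi$. Use the activation $\psi(\sqrt{1-\eta^2}\,z+\eta\xi)$, replaced with probability $\eta$ by a uniformly chosen value of $\psi$. After affine normalization this defines a regular network. Its weights and activations approximate the original ones in $L^2$ as closely as we wish.

Run both networks on the same wiring and the same underlying variables. At a given unit, the two preactivations form a normalized sum of $c$ i.i.d. centered pairs. They converge to standard Gaussians with correlation $\mathbb E[WW']\lim\mathbb E[X^{l-1}X'^{\,l-1}]$. Almost everywhere continuity and the moment bounds let us pass to the limit in the activations. By induction on $l$, the correlations tend to one as the approximation improves. So $\limsup\mathbb E|\sigma-\sigma'|^2/(NM)$ can be made arbitrarily small. By Lemma 7 the free energies are close, and Lemma 3 extends to the original network.

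It remains to show that the minimum of (4) converges. By Lemma 7, the approximating functions $J_l$ converge uniformly for $r\in[0,1]$ and bounded $h$, and likewise for the weights. In particular, $J_l$ is continuous, nonincreasing and concave in $r$. Evaluating each supremum at a fixed $h$ shows that the lower limit of the minima is at least $\min\Phi_\tau$.

For the reverse inequality, note that $J_l(r;h)\le\frac12\ln(1+h)$. When all coordinates of $(q,Q)$ are below one, the suprema can therefore be restricted to bounded $h$, and the potentials converge. Such points suffice to approach $\min\Phi_\tau$. Indeed, lower $(Q_L,q_{L-1})$ slightly, then $(Q_{L-1},q_{L-2})$, and so on. Lowering a variable does not increase its own cost $\Lambda_l$ or $\Gamma$. The other affected terms are continuous, because the next layer has already been treated.

For $s=\infty$, Fano's inequality bounds both $H(X^L\mid\sqrt s\,X^L+\xi)/(N_LM)$ and $J_L(r;\infty)-J_L(r;s)$ by a function of finite $s$ that tends to zero as $s\to\infty$. This completes the proof of Theorem 1. With (8), it also shows that $\omega\to0$ for the weight arrays when $s=\infty$. ∎

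## 4 Order Parameters and Generalization Error

### 4.1 Overlaps

The function $f$ is a minimum of affine functions of $\tau$, so it is differentiable almost everywhere. At such a point of $(0,\infty)^L$, every minimizer satisfies $\partial_lf=n_l(1-Q_l)/(2\alpha)$. This determines $Q(\tau)$. Lemma 2, applied to $W^l$, gives the convergence of the overlaps.

Since $1-Q_l(\tau)$ is a limiting MMSE, $Q(\tau)$ is nondecreasing in $\tau$ and $\alpha$. It therefore has a limit $Q^*$ as $\tau\to0$. By compactness and lower semicontinuity, $Q^*$ is optimal for $\Phi_0$.

Let $Q$ be any optimal vector for $\Phi_0$. Comparing the minimizers of $\Phi_0$ and $\Phi_\tau$ gives $\sum_ln_l\tau_l(Q_l(\tau)-Q_l)\ge0$. Let $\tau\to0$ along directions that approach the $l$-th axis. We obtain $Q_l^*\ge Q_l$.

Finally, $f(0)$ is concave in $1/\alpha$. Outside a countable set it is differentiable, and then all minimizers have the same value of $\sum_ln_l\Gamma(Q_l)$. The function $\Gamma$ is convex, nonnegative and vanishes only at zero, so it is strictly increasing. Hence every optimal vector equals $Q^*$. This proves Theorem 2(a) and (b).

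### 4.2 Generalization with a field

Let $\mathcal E(\alpha,\tau)$ be the error (2) when $\tilde W$ is also observed. It equals

$$
\mathbb E\,F_W(z)_i^2-\mathbb E\,F_{W^1}(z)_iF_{W^2}(z)_i .
$$

We claim that, for $\tau$ as in Theorem 2(b),

$$
\mathcal E(\alpha,\tau)\to1-g_L(Q(\tau)). \tag{12}
$$

Condition on the wiring and on $W^1,W^2$, so that only the fresh pattern is random. We show by induction that, at a uniform unit of layer $l$, the two activations have conditional means tending to $0$, variances tending to $1$ and covariance tending to $g_l$. By the moment bounds, convergence in probability implies convergence in every $L^p$.

The induction hypothesis also holds at a uniform parent of a uniform unit. This follows from the Cauchy–Schwarz inequality, since out-degrees divided by $c$ are bounded in $L^2$.

The conditional mean of a preactivation is $c^{-1/2}\sum_kW_km_k$. A single replica has the prior law, so its second moment is $\mathbb Em_k^2\to0$. The conditional variances tend to $1$. The conditional covariance is $g_{l-1}W_i^1\cdot W_i^2/c+o(1)$, which tends to $Q_lg_{l-1}$. The summands are conditionally independent because the ancestors form a tree. Lyapunov's central limit theorem gives the next step of (5), and (12) follows.

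### 4.3 Removing the field

The field can only help, so (12) gives $\liminf\mathcal E(\alpha,0)\ge1-g_L(Q^*)$. For the converse, the student guesses the field with the help of a few additional patterns. To control overfitting we first replace the network by a Lipschitz one.

**A Lipschitz approximation.** For every $\eta>0$ there are maps $\bar F_W$ whose coordinates and Lipschitz constants are bounded by some $C_\eta$, with

$$
\limsup N_L^{-1}\,\mathbb E|F_W(z)-\bar F_W(z)|^2\le\eta^2 .
$$

To construct them, write layer $l$ as $Z^l=AX^{l-1}$. Replace $\phi_l$ by a bounded Lipschitz function $\bar\phi_l$ with Gaussian $L^2$ error $\epsilon_l$. Replace $A$ by $\bar A$, obtained by capping its singular values at $T_l$. Then $|(A-\bar A)x|\le|A^\top Ax|/T_l$.

Pairing the centered weights shows that $\mathbb E(A^\top A)^2$ is diagonal. Its entries are at most $Cc^{-2}\mathbb E(d_j^2+cd_j)\le C$, where $d_j$ is an out-degree. Since $A$ is independent of $X^{l-1}$, the root mean square errors $\delta_l$ satisfy

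$$
\delta_l\le\epsilon_l+o(1)+C\,\mathrm{Lip}(\bar\phi_l)\,(1/T_l+T_l\delta_{l-1}).
$$

Choose $\epsilon_L,T_L,\epsilon_{L-1},T_{L-1},\dots$ in this order.

**The estimator.** Fix $\alpha'<\alpha$. Let $D'$ be the wiring and the first $\lfloor\alpha'c\rfloor$ examples, and let $\mathcal V$ be the remaining $m$ examples. Put $\hat F_{\tilde w}=\mathbb E[\bar F_W\mid D',\tilde W=\tilde w]$. Draw $\tilde W'$ from the law of $\tilde W$ given $(D',\mathcal V)$, and predict with $\hat F_{\tilde W'}$. This estimator does not observe the field.

Let $(z_\mu,\xi_\mu)$ be the patterns and label noises in $\mathcal V$. With $G=\hat F_{\tilde w}-\bar F_W$, define

$$
\ell(\tilde w)=\frac1{N_Lm}\sum_\mu\Big[|G(z_\mu)|^2-\frac2{\sqrt s}\,\xi_\mu\cdot G(z_\mu)\Big].
$$

The noise term is absent if $s=\infty$. The triples $(\tilde W',D',\mathcal V)$ and $(\tilde W,D',\mathcal V)$ have the same law. So the two predictors have the same mean square error against the labels in $\mathcal V$. Replacing $F_W$ by $\bar F_W$ in those labels gives

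$$
\mathbb E\,\ell(\tilde W')\le\mathcal E(\alpha',\tau)+C\eta+o(1).
$$

For fixed $(D',W,\tilde w)$, the mean of $\ell(\tilde w)$ is the test error against $\bar F_W$. By Gaussian concentration, $\ell(\tilde w)$ is sub-Gaussian with variance parameter $C_\eta/(Nm)$. Moreover,

$$
I(\tilde W';z,\xi\mid D',W)\le I(\tilde W';\mathcal V\mid D')=I(\tilde W;\mathcal V\mid D')\le I(\tilde W;W\mid D')\le C|\tau|Nc .
$$

Applying (F4) conditionally on $(D',W)$ yields

$$
\mathcal E(\alpha,0)\le\mathcal E(\alpha',\tau)+C\eta+C_\eta\sqrt{|\tau|/(\alpha-\alpha')}+o(1).
$$

Let $\tau\to0$ and then $\eta\to0$. We get $\limsup\mathcal E(\alpha,0)\le1-g_L(Q^*(\alpha'))$. If the optimal vector at $\alpha$ is unique, compactness gives $Q^*(\alpha')\to Q^*(\alpha)$ as $\alpha'\uparrow\alpha$. This proves Theorem 2(c). ∎

## 5 Analysis of specific models

### 5.1 Gaussian prior and linear activation

As a check, take $L=1$, hidden Gaussian inputs, Gaussian weights, a linear activation and $n_0=n_1/\alpha$. Then $\Gamma(Q)=-\frac12[Q+\ln(1-Q)]$ and

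$$
\Phi_0/n_0=\Gamma(q)+\Gamma(Q)+\frac\alpha2\ln\big(1+s(1-qQ)\big).
$$

Since $\Gamma(e^t)$ is convex in $t$, the minimum is attained at $q=Q=m$. The stationarity condition is

$$
m=\frac{\alpha sm}{1+s(1-m^2)+\alpha sm}.
$$

This is the equation of state found in [1] for $p=2$, with $s=\lambda^2$.

### 5.2 Sign activation

We prove Theorem 3. Constants in this subsection do not depend on $L$ or $\alpha$. We may take $q_0=1$. Setting $q_L=1$, we have

$$
\Phi_0=\sum_{l=1}^Le_l,\qquad e_l=\Lambda(q_l\mid r_l)+\Gamma(Q_l)/\alpha,\qquad \kappa(r)=\tfrac2\pi\arcsin r .
$$

Fix a minimizer with $Q=Q^*$. Its value is at most $\ln2$, the value when all variables vanish. Call layer $l$ *learned* if $Q_l>0$.

If $Q_l=0$, the lower layers no longer affect the upper ones, and their cost is minimized by setting them to zero. Thus the learned layers form an interval that ends at the output.

#### 5.2.1 Scalar estimates

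The cost $\Lambda(q\mid r)$ is nondecreasing in $q$ and nonincreasing in $r$. It is continuous in $r$, since $J(r;h)\to J(r;\infty)$ uniformly. Elementary estimates give

$$
\tfrac12\sqrt{1-r}\le1-\kappa(r)\le\sqrt{1-r},\qquad \Lambda(1\mid r)=J(r;\infty)\le C\sqrt{1-r}. \tag{13}
$$

For a sign variable, (F1) shows that the MMSE decays no faster than $e^{-h}$. Hence

$$
\Lambda(q\mid r)\ge\frac h2\big[e^{-h}(1-\kappa(r))-(1-q)\big]\qquad(h\ge0). \tag{14}
$$

Use $e^{-h}\ge1-h$ and optimize in $h$. For both priors this gives

$$
\Lambda(q\mid r)\ge\tfrac18(q-\kappa(r))_+^2,\qquad \Gamma(Q)\ge\tfrac18Q^2,\qquad e_l\ge\frac{q_l^2}{16\alpha}. \tag{15}
$$

For Ising weights the second bound is the first at $r=0$, and for Gaussian weights it follows from the formula in sec. 5.1. The last bound uses $\kappa(r_l)\le Q_l$.

For $r\ge\eta>0$, strict convexity gives $1-\kappa(r)\ge\theta(1-r)$ with $\theta>1$. Choose $h\in(0,1]$ with $e^{-h}>1/\theta$ in (14). Then, for some $\beta_\eta>0$,

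$$
\Lambda(q\mid r)\ge\beta_\eta\sqrt{1-r}+\frac h2(q-r)\qquad(r\ge\eta). \tag{16}
$$

Since $q_l\ge r_{l+1}$, the last terms sum to at least $-1/2$ over any interval of layers. Their sum is nonnegative if the interval ends at $L$.

At $r=0$ the MMSE is at most $1/(1+h)$. For $q\le1/2$, the supremum defining $\Lambda(q\mid0)$ is therefore attained at some $h\le2q$. Also $J(0;h)\le h/2$, and concavity gives $J(r;h)\ge(1-r)J(0;h)$. Thus

$$
\Lambda(q\mid0)\le q^2,\qquad \Lambda(q\mid0)-\Lambda(q\mid r)\le qr\qquad(q\le1/2). \tag{17}
$$

#### 5.2.2 Thickness of the learned region

**Very small overlaps.** Suppose $l\ge2$ and $q_l\le1/(16\alpha)$. Set $Q_l$ and all lower layers to zero. By (17) this costs at most $q_lQ_lq_{l-1}$. By (15) it saves at least $(Q_l^2+q_{l-1}^2)/(16\alpha)$. Minimality forces $Q_l=0$.

**Intervals of small overlap.** Suppose $q_l\le1/2$ for $l_0\le l\le l_1$. Put

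$$
x_j=\big(q_j-\tfrac23q_{j-1}\big)_+,\qquad \tilde q_l=\sum_{j=l_0+1}^l(\tfrac23)^{l-j}x_j,\qquad S_l=\sum_{j=l_0+1}^l\tilde q_j^{\,2}.
$$

Then $q_l\le\tilde q_l+(2/3)^{l-l_0}$. Since $\kappa(r)\le2r/3$ on $[0,1/2]$, (15) gives $x_j^2\le8e_j$. Setting $Q_l$ and all lower layers to zero shows that $\sum_{j\le l}e_j\le q_l^2$. By Young's convolution inequality,

$$
S_l\le9\sum_{j=l_0+1}^lx_j^2\le72q_l^2\le144(S_l-S_{l-1})+144(4/9)^{l-l_0}.
$$

So $S_{l-1}\le\frac{143}{144}S_l+(4/9)^{l-l_0}$ and $S_{l_1}\le18$. At the midpoint of the interval, $q_l$ is therefore exponentially small in $l_1-l_0$. Together with the previous paragraph, this shows that

$$
\text{an interval of learned layers with } q_l\le\tfrac12 \text{ has length at most } C\ln\alpha. \tag{18}
$$

**Proof of (a).** If some layer is not learned, then $Q_1=0$ and $g_L=0$. We may then delete layers above the first and insert the same number of zero layers at the bottom at no cost.

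It follows that $q_l$ increases strictly along the learned layers. Indeed, if $l<l'$ and $q_l\ge q_{l'}$, deleting layers $l+1,\dots,l'$ would lower the potential. By (18), it remains to count the learned layers with $q_l>1/2$.

For such a layer $l<L$, put $T_l=\sum_{j>l}e_j$. Monotonicity and (16) give

$$
e_{l+1}\ge\Lambda(q_l\mid q_l)\ge\beta_{1/2}\sqrt{1-q_l}.
$$

Replace all layers above $l$ by one output layer with $Q=1-\alpha^{-2}$. By minimality and (13),

$$
T_l\le C\sqrt{1-q_l}+C\frac{\ln\alpha}\alpha\le C(T_l-T_{l+1})+C\frac{\ln\alpha}\alpha .
$$

After $C\ln\alpha$ steps we thus have $T_l\le C(\ln\alpha)/\alpha$. Each remaining layer costs at least $1/(64\alpha)$ by (15), so at most $C\ln\alpha$ remain. ∎

#### 5.2.3 The recovery transition

Define

$$
H_\infty=\inf\Big\{\sum_{l=1}^m\Lambda(u_l\mid u_{l-1}):\ m\ge1,\ u_l\in[0,1],\ u_0=0,\ u_m=1\Big\}.
$$

Every path crosses $1/2$, and $\kappa(1/2)=1/3$. So $H_\infty>0$ by (15). Pinsker's inequality gives $J(u;\infty)\le\ln2-\kappa(u)/2$. The path $(0,u,1)$ with $u$ small then shows that $H_\infty<\ln2$.

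**Proof of (b).** Place a nearly optimal path in the last $m$ layers. Take $Q$ close to one after its first layer, and set all other variables to zero. This gives $f(0)\le H_\infty+o(1)$.

Alternatively take all $q_l=1$, with $Q_l=1-\alpha^{-2}$ for Gaussian weights and $Q_l=1$ for Ising weights. This gives, respectively,

$$
f(0)\le L(\ln\alpha+C)/\alpha,\qquad f(0)\le L\ln2/\alpha. \tag{19}
$$

Both bounds tend to $1/a$.

For the lower bound, fix $\eta\in(0,1/2]$ and distinguish two cases.

*Case I: some $r_l\le\eta$.* The path $(0,\eta,q_l,\dots,q_L)$ shows that $\sum_j\Lambda(q_j\mid r_j)\ge H_\infty-\eta^2$.

*Case II: all $r_l>\eta$.* Put $u_l=\sqrt{1-Q_l}$. By (16),

$$
\Phi_0\ge\sum_l\big[\beta_\eta u_l+\Gamma(Q_l)/\alpha\big]. \tag{20}
$$

For Gaussian weights, $\Gamma(Q_l)\ge-\ln u_l-\frac12$. For Ising weights, the choice $h=1/u_l$ gives $\Gamma(Q_l)\ge\ln2-Cu_l$. Set aside half of each term $\beta_\eta u_l$ and minimize the rest. We obtain

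$$
\Phi_0\ge\frac1a-\epsilon_L+\frac{\beta_\eta}2\sum_lu_l, \tag{21}
$$

where $\epsilon_L\to0$. For Ising weights, $\epsilon_L=0$ when $L$ is large.

The two cases prove that $f(0)\to\min(H_\infty,1/a)$. If $a>1/H_\infty$, Case I is impossible for small $\eta$. Then (19) and (21) give $\sum_lu_l\to0$, with exact vanishing for Ising weights.

Now let $a<1/H_\infty$. For every $\eta$, Case II is eventually impossible. Hence $\sum_l\Gamma(Q_l)=o(\alpha)=o(L\gamma_L)$.

Let $B=\{l:r_l>1/4\}$. By (15), each entrance into $B$ has a fixed positive cost. So $B$ is a union of boundedly many intervals, and (16) gives $\sum_{l\in B}u_l\le C$. All but $C\sqrt L$ layers of $B$ therefore have $1-Q_l\le1/L$, and hence $\Gamma(Q_l)\ge\gamma_L/3$. It follows that $|B|=o(L)$.

Outside $B$, only boundedly many layers have $q_l>1/2$, again by (15). So there is an interval of length at least $L/C$ on which $q_l\le1/2$. By (18) it contains a layer that is not learned. Finally $Q_L>0$, since otherwise $f(0)=\ln2$. ∎

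#### 5.2.4 Recovery without generalization

**Proof of (c).** Compare the minimizer with the point where $(q_1,Q_1)$ is replaced by $(1,1-\alpha^{-2})$. This gives $\Gamma(Q_1)\le\ln\alpha+C$, so $1-Q_1\ge1/(C\alpha^2)$. By (5) and (13),

$$
1-g_l\ge\tfrac14(1-Q_1)^{2^{-l}} .
$$

Thus $g_{l_0}\le7/8$ for some $l_0$ with $2^{l_0}\le C\ln\alpha$. Afterwards $g_l$ decreases geometrically, because $\kappa$ is convex and $\kappa(7/8)<7/8$. If $2^{-L}\ln\alpha\to0$, then $L-l_0\to\infty$ and $g_L\to0$.

If $2^{-L}\ln\alpha\to\infty$, then (19) excludes Case I for a small fixed $\eta$. By (19) and (20), $1-Q_l\le1/\alpha$ for all $l$. Hence $1-g_l\le\sqrt{1/\alpha+1-g_{l-1}}$. Induction gives $1-g_L\le2\alpha^{-2^{-L}}\to0$. ∎

## 6 Conclusions

The dense limit makes a stack of high-rank factorizations exactly solvable at any depth. The solution distinguishes the overlaps $q_l$ on training patterns from the overlaps $g_l$ on fresh ones. On a training pattern, the labels correct errors in the hidden layers. On a fresh pattern, those errors propagate. This is why a deep sign network with Gaussian weights can be recovered long before it can be used for prediction.

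Our results concern optimal inference and do not provide an efficient algorithm. They also give no rate at which $N$ must grow with $c$. Activations with nonzero mean would give each unit a random bias, and they are not covered.

## A Some useful formulas

We use the following published facts.

**(F1)** [22] For $X$ with finite second moment, $\frac d{dh}I(X;\sqrt h\,X+\xi\mid D)$ is half the MMSE of $X$ given $(D,\sqrt h\,X+\xi)$. The MMSE is nonincreasing in $h$. For bounded scalar $X$, its derivative is minus the mean square of the posterior variance.

**(F2)** [23] The density $p$ of $X+\xi$ satisfies $|\nabla\ln p(y)|\le3|y|+4\,\mathbb E|X|$.

**(F3)** [24] Let $(a_{\mu\nu})$ be an $M\times M$ array with zero row and column sums, and let $\varpi$ be a uniform permutation. Then $\sum_\mu a_{\mu\varpi(\mu)}$ has variance $\varsigma^2=\sum a_{\mu\nu}^2/(M-1)$. Its Kolmogorov distance from $\mathcal N(0,\varsigma^2)$ is at most $C\sum|a_{\mu\nu}|^3/(M\varsigma^3)$. When $\varsigma$ is small we use Chebyshev's inequality instead.

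**(F4)** [21] Suppose $\ell(a,B)$ is sub-Gaussian about its mean with variance parameter $\varsigma^2$, for every $a$. Let $B'$ be a copy of $B$ independent of $A$. Then $|\mathbb E\ell(A,B)-\mathbb E\ell(A,B')|\le\sqrt{2\varsigma^2I(A;B)}$.

**Lemma 7.** *Let $\sigma,\sigma'\in\mathbb R^d$ have second moments $O(d)$, with $\mathbb E|\sigma-\sigma'|^2\le\eta^2d$. For $K$ observation maps, their information densities satisfy*

$$
|\mathbb E\imath_T-\mathbb E\imath_T'|\le C\eta d,\qquad \mathbb E\max_T|\imath_T-\imath_T'|\le C\eta d+2\ln(1+K).
$$

*Proof.* With $y=T\sigma+\xi$ and $y'=T\sigma'+\xi$,

$$
\imath_T-\imath_T'=\ln\frac{p_T'(y)}{p_T(y)}+\big[\ln p_T'(y')-\ln p_T'(y)\big].
$$

By (F2), the bracket is at most $C\big(|\xi|+|\sigma|+|\sigma'|+\mathbb E[|\sigma'|\mid\mathcal G]\big)|\sigma-\sigma'|$, whose mean is $O(\eta d)$. Each density ratio has mean one. By Jensen's inequality, its logarithm has nonpositive mean, and the maximum of the $K$ positive parts has mean at most $\ln(1+K)$. Now exchange $\sigma$ and $\sigma'$. ∎

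**Lemma 8.** *Let $F_1,\dots,F_K$ be functions of $n$ independent variables. Suppose $|F_k(x)-F_k(y)|\le A\,d(x,y)^\beta$, where $0<\beta\le1$ and $d$ is the fraction of differing coordinates. Then*

$$
\mathbb E\max_k|F_k-\mathbb EF_k|\le CA\,\big(\ln(2K)/n\big)^{\beta/2}.
$$

*Proof.* We have $t^\beta\le\epsilon^\beta+\epsilon^{\beta-1}t$. So $F_k$ is within $A\epsilon^\beta$ of the Lipschitz function $\inf_y[F_k(y)+A\epsilon^{\beta-1}d(x,y)]$. Apply the bounded differences inequality and take $\epsilon=\sqrt{\ln(2K)/n}$. ∎

The next lemma is a form of the classical Hopf–Lax formula.

**Lemma 9.** *Let $\Psi$ be Lipschitz on $[0,\infty)^2$ and concave in $h$, with $0\le\partial_h\Psi\le b$. Let $\Theta$ be continuous, concave and nonincreasing on $[0,1]$. Suppose*

$$
\partial_t\Psi=\Theta(1-\partial_h\Psi/b)\ \text{ a.e.},\qquad \Psi(0,h)=\min_{q\in[0,1]}[R(q)+bh(1-q)].
$$

*Then $\Psi(t,0)=\min_q[R(q)+t\Theta(q)]$.*

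*Proof.* Suppose first that $\Psi$ and $\Theta$ are smooth. Along a path $(t-u,h(u))$, $0\le u\le t$, put $q_u=1-\partial_h\Psi/b$. Choose $\dot h=-\Theta'(\tilde q_u)/b\ge0$. Integrating along the path gives

$$
\Psi(t,h(0))=\min_q\Big\{R(q)+\int_0^t\big[\Theta(q_u)+\Theta'(\tilde q_u)(q-q_u)\big]du\Big\}+O(h(0)).
$$

For the upper bound, take $\tilde q_u=q^*$ constant and evaluate at $q=q^*$. By concavity the integrand is at most $\Theta(q^*)$. For the lower bound, solve the differential equation with $\tilde q_u=q_u$. The integrand is then at least $\Theta(q)$.

In general, replace $\Theta$ by a Bernstein polynomial within $\epsilon$ of it, which is again concave and nonincreasing. Mollify $\Psi$ using only values in the quadrant. The equation then holds up to $\epsilon$ plus an error $e$ that tends to zero in $L^1$ on compact sets.

For both choices of path, the velocity is bounded and nondecreasing in $h$. Hence $\partial h(u)/\partial h(0)\ge1$. Averaging over $h(0)\in[0,\epsilon]$ bounds the contribution of $e$ by $\epsilon^{-1}\|e\|_{L^1}$. Remove the mollification, and then let $\epsilon\to0$. ∎

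## B Uniform concentration of the information density

We prove Lemma 3.

**Step 1: the noise.** Write

$$
\imath_T=-\ln\sum_{\sigma'}P(\sigma'\mid\mathcal G)\exp\Big[-\tfrac12|T(\sigma-\sigma')|^2-\xi\cdot T(\sigma-\sigma')\Big].
$$

Its gradient in $\xi$ has norm $O(\sqrt{NM})$. Let $\bar\imath_T$ be its average over $\xi$. Gaussian concentration gives $\mathbb E\max_T|\imath_T-\bar\imath_T|=O(N\sqrt M)$.

The gradient of $\bar\imath_T$ in $\sigma$ is $T^\top T(\sigma-\mathbb E_\xi\langle\sigma'\rangle)$, which has bounded coordinates. So for fixed $\mathcal G$, the function $\bar\imath_T/(NM)$ is Lipschitz in the fraction of differing coordinates of $\sigma$.

**Step 2: propagation of differences.** Let $d_j$ be the out-degree of unit $j$, and let $X_{\partial i}$ be the $c\times M$ matrix of inputs to unit $i$. Put

$$
\mathsf D^2=\frac1N\sum_j\Big(\frac{d_j}c\Big)^2,\qquad \mathsf B^2=\frac1{Nc}\sum_i\|X_{\partial i}\|^2 .
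$$

The $d_j$ are binomial, so $\mathbb E\mathsf D^2\le C$. Given the weights on the ancestor tree, $X_{\partial i}$ has independent bounded entries with row means $m_k$. The standard norm bound for such matrices [25] and Lemma 1 give

$$
\mathbb E\|X_{\partial i}\|^2\le Cc+2M\sum_k\mathbb Em_k^2\le Cc .
$$

Thus $\mathbb E\mathsf B^2\le C$.

Consider two copies of the network whose wirings differ in a fraction $\epsilon$ of the slots. Let $\delta_l$ be the expected fraction of differing activations in layer $l$. Give layer $l$ the same fresh weights in both copies, and couple the kernels optimally. Because the weights are centered, the mean square difference of the preactivations is at most $C(\epsilon+\mathsf D\sqrt{\delta_{l-1}})$. Hence

$$
\delta_l\le C\big(\epsilon+\mathsf D\sqrt{\delta_{l-1}}\big)^{1/2}. \tag{22}
$$

If instead the lower layers agree and a fraction $\delta$ of the weights $W^l$ is changed, the Cauchy–Schwarz inequality gives

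$$
\delta_l\le C\,\mathsf B\sqrt\delta. \tag{23}
$$

Only the layer-$l$ terms of $\mathsf B$ enter here.

**Step 3: the teacher.** Given $\mathcal G$, reveal the blocks $X^0$ (if hidden), $W^1,X^1,\dots,W^L,X^L$ in order. Given the past, each block consists of order $NM$ independent variables.

By Step 1, (22) and (23), the conditional expectation of $\bar\imath_T/(NM)$ is Hölder continuous in the last revealed block. The exponent is $\beta=4^{-L-1}$. The constant is determined by the past and is bounded by a polynomial in $\mathsf B$ and $\mathsf D$. By Lemma 8, the maximum over $T$ of each martingale increment has conditional mean at most this polynomial times $CM^{-\beta/2}$. The increments are bounded, and $\mathsf B,\mathsf D$ are tight. Therefore

$$
\mathbb E\max_T\big|\bar\imath_T-\mathbb E[\imath_T\mid\mathcal G]\big|=o(NM).
$$

**Step 4: wiring and inputs.** The bounded function $\mathbb E[\imath_T\mid\mathcal G]/(NM)$ depends on order $NM$ independent variables. By (22) and the first bound of Lemma 7, it is Hölder continuous on $\{\mathsf D\le A\}$, uniformly in $T$. Extend it to a bounded function with the same Hölder constant, and apply Lemma 8. The complement of this set contributes at most $C/A^2$. Letting $A\to\infty$ after the dense limit completes the proof. ∎

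## References

[1] A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi and H. Yoshino, *Graphical model for factorization and completion of relatively high rank tensors by sparse sampling*, arXiv:2510.17886.

[2] H. Yoshino, *From complex to simple: hierarchical free-energy landscape renormalized in deep neural networks*, SciPost Phys. Core 2, 005 (2020).

[3] H. Yoshino, *Spatially heterogeneous learning by a deep student machine*, Phys. Rev. Research 5, 033068 (2023).

[4] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, *Phase transitions and sample complexity in Bayes-optimal matrix factorization*, IEEE Trans. Inf. Theory 62 (2016).

[5] A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová, *Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising*, J. Stat. Mech. 083301 (2022).

[6] Q. Zou, H. Zhang and H. Yang, *Multi-layer bilinear generalized approximate message passing*, IEEE Trans. Signal Process. 69 (2021).

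[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, Proc. Natl. Acad. Sci. 116 (2019).

[8] M. Gabrié et al., *Entropy and mutual information in models of deep neural networks*, NeurIPS (2018).

[9] H.-B. Chen and J. Xia, *Free energy of multi-layer generalized linear models*, Commun. Math. Phys. 400 (2023).

[10] H. Cui, F. Krzakala and L. Zdeborová, *Bayes-optimal learning of deep random networks of extensive-width*, arXiv:2302.00375.

[11] F. Camilli, D. Tieplova, E. Bergamin and J. Barbier, *Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime*, arXiv:2505.03577.

[12] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk, *Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation*, arXiv:2510.24616.

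[13] S. Arora, A. Bhaskara, R. Ge and T. Ma, *Provable bounds for learning some deep representations*, ICML (2014).

[14] A. Das, S. Gollapudi, R. Kumar and R. Panigrahy, *On the learnability of deep random networks*, arXiv:1904.03866.

[15] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli, *Exponential expressivity in deep neural networks through transient chaos*, NeurIPS (2016).

[16] J. Barbier and N. Macris, *The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference*, Probab. Theory Relat. Fields 174 (2019).

[17] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue 4 (2021).

[18] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).

[19] J. Barbier and D. Panchenko, *Strong replica symmetry in high-dimensional optimal Bayesian inference*, Commun. Math. Phys. 393 (2022).

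[20] S. B. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inf. Theory 57 (2011).

[21] A. Xu and M. Raginsky, *Information-theoretic analysis of generalization capability of learning algorithms*, NeurIPS (2017).

[22] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory 51 (2005); D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, ibid. 57 (2011).

[23] Y. Polyanskiy and Y. Wu, *Wasserstein continuity of entropy and outer bounds for interference channels*, IEEE Trans. Inf. Theory 62 (2016).

[24] E. Bolthausen, *An estimate of the remainder in a combinatorial central limit theorem*, Z. Wahrsch. Verw. Gebiete 66 (1984).

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018), Theorem 4.4.5.
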